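# When Does the SRHT Need Logarithmic Oversampling? Matching Bounds for Every Spectrum in Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants and for every sequence of singular values, the number of rows that the Subsampled Randomized Hadamard Transform (SRHT) needs to approximate the Hessian of a ridge regression problem. For a convergence rate $\rho$, existing analyses prescribe order $d_e\log(d_e)/\rho$ rows, where $d_e$ is the effective dimension. We show that the correct order, in the worst case over singular vectors, is $(d_e+d_\rho\log d_e)/\rho$. Here $d_\rho$ is an explicit function of the spectrum that we call the collision dimension. One matrix, the sorted diagonal one, attains the lower bound for all regularization parameters and rates. The upper bound rests on a new Bennett-type inequality for rank-one sums, in which the logarithm multiplies only the smaller of the two matrix variances. The logarithmic oversampling is unavoidable for exponential and fast polynomial decay, but it disappears for spectra with sufficiently heavy tails. We also find the optimal dependence on the failure probability and the worst-case sketch size reached by the adaptive method of Lacotte and Pilanci.

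## 1 Introduction

Given $A\in\mathbb R^{n\times d}$ of rank $d$, $b\in\mathbb R^n$ and $\nu>0$, consider
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2+\tfrac{\nu^2}{2}\|x\|^2\Big\}.$$
The iterative Hessian sketch (IHS) [3] draws an embedding $S\in\mathbb R^{m\times n}$ and replaces the Hessian $H:=A^\top A+\nu^2I$ by $H_S:=A^\top S^\top SA+\nu^2I$. Its speed is governed by $C_S:=H^{-1/2}H_SH^{-1/2}$. If $\|C_S-I\|\le\sqrt\rho<1$, the update
$$x^+=x-(1-\rho)H_S^{-1}\nabla f(x)\tag{1}$$
multiplies $f(x)-f(x^*)$ by at most $\rho$.

Lacotte and Pilanci [1] bounded the required sketch size in terms of the effective dimension $d_e$, and designed a solver that finds a suitable size by doubling. They obtain order $d_e/\rho$ for Gaussian embeddings, which is the right order for every spectrum [8]. For the much faster SRHT [4], they obtain order $(d_e+\log n)\log(d_e)/\rho$.

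In support of the extra logarithm, they point to the coupon-collector example of [5, 6]. That example concerns a subspace, which corresponds to singular values that all lie far above $\nu$. It does not determine what happens when regularization matters and $d_e$ is made of many small contributions. Our *main goal* is to find the sketch size that the SRHT needs for each spectrum.

### 1.1 Notations

Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the singular values of $A$. After rotating $\mathbb R^d$, we have $A=U\Sigma$ with $U^\top U=I$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Set
$$D:=\Sigma(\Sigma^2+\nu^2I)^{-1/2},\qquad \bar D:=D/\|D\|,\qquad p_i:=\bar D_{ii}^2,\qquad F_k:=\sum_{i\le k}p_i .$$
We call $1=p_1\ge\dots\ge p_d$ the *profile*. As in [1], the effective dimension is $d_e:=F_d$. We study the normalized deviation
$$X:=\bar D(U^\top S^\top SU-I)\bar D,\qquad\text{so that}\qquad C_S=I+\|D\|^2X .$$

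Throughout, $n$ is a power of two. The Walsh–Hadamard matrix has entries $W_{ja}=(-1)^{\langle j,a\rangle}$, where $j,a\in\{0,\dots,n-1\}$ are read as binary vectors. The SRHT consists of the rows of $m^{-1/2}W\operatorname{diag}(\varepsilon)$ indexed by a uniformly random set $T$ of size $m$. The entries of $\varepsilon$ are independent uniform signs, independent of $T$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Z\|_{L^r}:=(\mathbb E\|Z\|^r)^{1/r}$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

### 1.2 Overview of our contributions

For $\rho\in(0,1]$, define the *collision dimension* and the corresponding sketch size by
$$d_\rho:=\max_{1\le k\le d}\frac{\sqrt\rho\,F_k}{\log(1+\sqrt\rho/p_k)},\qquad \mathcal M(\rho):=\frac{d_e+d_\rho\log d_e}{\rho}.\tag{2}$$

Our main contribution is that $\mathcal M(\rho)$ is the right sketch size for every profile. With fewer than $c\,\mathcal M(\rho)$ rows, the bound $\|X\|\le\sqrt\rho$ fails with high probability on an explicit matrix with that profile (Theorem 1). With $C\mathcal M(\rho)$ rows, it holds with high probability for each matrix with that profile, whatever the value of $n$ (Theorem 2). The characterization extends to all small failure probabilities (Theorem 3). It also describes the final sketch size of the adaptive method (Theorem 4).

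The factor $\log d_e$ in [1] is therefore necessary in full exactly when $d_\rho\asymp d_e$. This includes both families of synthetic spectra tested there. For $\sigma_i=i^{-1/2}$ with at most $d^{0.99}$ singular values above $\nu$, the factor can be removed entirely.

Our bounds concern the order of the sketch size. The constants in our proofs are large, and we have not optimized them.

### 1.3 Other related work

The closest upper bound is due to Cohen, Nelson and Woodruff [7, Theorems 1 and 9]. For failure probability $\delta$, it requires order
$$\rho^{-1}\big(d_e+\log(1/(\rho\delta))\big)\log(d_e/\delta)$$
rows. Like the bounds in [1, 2], it depends on the profile only through $d_e$. Theorem 2 is never worse in order and can be smaller by a factor $\log(d_e/\delta)$.

Our lower bound builds on the observation in [5, 6] that Hadamard rows repeat when restricted to a subgroup of the columns. We apply it along a nested family of subgroups, with weights. The example behind the term $\log^2(1/\delta)$ in Theorem 3 is known from Johnson–Lindenstrauss embeddings [16]. Yang [15] studies the SRHT with two rounds of randomization. This is a different embedding, to which our lower bound does not apply.

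Second-order and free-probabilistic matrix inequalities [9, 10, 11] remove dimensional logarithms from the leading term, at the price of error terms with powers of those logarithms. Moment inequalities for matrix U-statistics [12] also carry logarithmic factors. Matching our lower bound requires the precise Bennett-type behavior in (2).

We obtain it by writing multiplication by a Bernoulli variable in terms of creation, annihilation and number operators. This representation is classical [13], and tensor-product operator methods also appear in Heidary's analysis of sparse embeddings [14]. Our bound on the exchange term in Appendix B is close in spirit to Tropp's matrix alignment parameter [9].

## 2 Preliminaries

We first compare $d_\rho$ with more familiar quantities.

**Lemma 1.** *Let $\Phi:=\max_k kp_k^2$. The collision dimension is nondecreasing in $\rho$, and*
$$\Phi\le\max_kp_kF_k\le2\Phi,\qquad \max_kp_kF_k\le d_\rho\le\max_kp_kF_k+\tfrac12\sqrt\rho\,d_e\le\tfrac32d_e .$$

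The proof is in Appendix C. In particular, $\mathcal M(\rho)\asymp(d_e+\Phi\log d_e)/\rho$ when $\rho\log^2d_e\le1$. In this range the logarithm multiplies $\Phi\le\sum_ip_i^2$, which can be far smaller than $d_e=\sum_ip_i$.

Our proofs use four published facts.

- **(F1)** If $\phi$ is convex and $1$-Lipschitz, then $\mathbb P(\phi(\varepsilon)\ge\mathbb E\phi(\varepsilon)+t)\le e^{-t^2/8}$ for $t\ge0$. This is Ledoux's inequality; see [5].
- **(F2)** The expectation of a convex function of a sample sum is no larger without replacement than with replacement [17].
- **(F3)** For an integer $m\le n$, we have $\mathbb P(\mathrm{Bin}(n,m/n)\le m)\ge1/2$ [18].
- **(F4)** For an integer $y$ with $K\pi<y<K$, we have $\mathbb P(\mathrm{Bin}(K,\pi)\ge y)\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt{2K\,\mathrm{kl}(y/K,\pi)}\big)$, where $\mathrm{kl}$ is the binary relative entropy [19].

## 3 Sharp sketch sizes for the SRHT

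The theorems of this section and the next are proved in Appendix A.

### 3.1 The lower bound

Let $A_\star:=\begin{bmatrix}\Sigma\\0\end{bmatrix}\in\mathbb R^{n\times d}$, with the singular values in nonincreasing order.

**Theorem 1 (Lower bound).** *Let $A=A_\star$ and $\rho\in(0,1]$. If $m\le c\,\mathcal M(\rho)$ and $n\ge\max\{4m,\,d\log d_e\}$, then $\|X\|>\sqrt\rho$ with probability at least $1-C/d_e$.*

**Remark 1.** Changing the step size does not avoid this bound. For $A_\star$, the diagonal entries of $C_S$ equal one, so its condition number $\kappa$ is at least $1+\|C_S-I\|$. On the event of Theorem 1, every step size $\eta$ satisfies
$$\|I-\eta C_S^{-1}\|^2\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\ge\frac{\|D\|^4\rho}{9}.$$
We make no corresponding claim for the conjugate gradient method, which can exploit clustered eigenvalues.

### 3.2 The matching upper bound

For $\delta\in(0,1/3]$, set
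$$\mathcal M(\rho,\delta):=\frac{d_e+d_\rho\log(d_e/\delta)+\log^2(1/\delta)}{\rho}.$$
For $d_e\ge3$, we have $\mathcal M(\rho,1/d_e)\le2\mathcal M(\rho)$.

**Theorem 2 (Upper bound).** *Let $A$ be arbitrary, $\rho\in(0,1]$ and $\delta\in(0,1/3]$. If $m\ge C\mathcal M(\rho,\delta)$, then $\|X\|\le\sqrt\rho$ with probability at least $1-\delta$.*

The main tool is the next inequality, proved in Appendix B.

**Proposition 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered Bernoulli variables with parameter $\pi=m/n\in(0,1)$. Let $x_j,y_j$ be deterministic vectors of norm at most one such that*
$$\pi\sum_jx_jx_j^\top\preceq\alpha I,\qquad\pi\sum_jy_jy_j^\top\preceq\beta I .$$
*Suppose that $\lambda>0$ and $q\ge1$ satisfy*
$$\lambda^2\ge\alpha,\qquad\lambda\log(1+\lambda/\beta)\ge q,\qquad m/\lambda^2\le e^q .$$
*Then $Q:=\sum_{i\ne j}\xi_i\xi_j\langle y_i,y_j\rangle\,x_ix_j^\top$ satisfies $\|Q\|_{L^{2q}}\le10^4\lambda^2$.*

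For $Y=\sum_j\xi_jx_jy_j^\top$, the matrix $Q$ is what remains of $YY^\top$ after removing the terms $i=j$. The matrix Bernstein inequality for $Y$ multiplies $\max\{\alpha,\beta\}$ by a logarithm. In Proposition 1, the logarithmic parameter $q$ does not multiply $\alpha$.

Given a profile, let $m^\star(\rho,\delta)$ be the least positive integer such that $\mathbb P(\|X\|>\sqrt\rho)\le\delta$ for all $m\ge m^\star(\rho,\delta)$, all $n\ge\max\{m,d\}$ and all $U$.

**Theorem 3 (Characterization).** *There is a universal $\delta_0>0$ such that, for every profile, every $\rho\in(0,1]$ and every $\delta\in(0,\delta_0]$,*
$$m^\star(\rho,\delta)\asymp\frac{d_e+d_\rho\log(d_e/\delta)+\log^2(1/\delta)}{\rho}.$$

## 4 The sketch size reached by the adaptive method

The gradient version of the adaptive method of [1] starts from $m=1$ and a point $x_1$. It monitors
$$r_S(x):=\tfrac12\nabla f(x)^\top H_S^{-1}\nabla f(x),$$
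always evaluated with the current sketch. It accepts the update (1) if $r_S(x^+)\le\rho\,r_S(x)$. Otherwise it stays at $x$, doubles $m$ and draws an independent SRHT. Let $m_\infty$ be the last sketch size used when the method runs indefinitely.

**Theorem 4.** *Let $\rho\in(0,1/4]$ and $d_e\ge3$.*

*(i) For all $A$, $b$ and $x_1$, we have $m_\infty\le C\mathcal M(\rho)$ with probability at least $1-1/d_e$.*

*(ii) Let $A=A_\star$, $\sigma_1\ge\nu$ and $n\ge\max\{\mathcal M(\rho),\,d\log d_e\}$. Exclude the finitely many $\rho$ for which $1-\rho$ is an eigenvalue of some realization of $C_S$. Then, for every $b$ and almost every $x_1$, we have $m_\infty\ge c\,\mathcal M(\rho)$ with probability at least $1-C\log(\mathcal M(\rho))/d_e$.*

The method thus adapts to the collision dimension without modification. Part (i) also covers the version with momentum, which doubles $m$ only after the gradient update has failed its test. The evolution of the adaptive sketch size is raised as an open question in [2]. Theorem 4 determines the worst-case order of its limit for the gradient version with the SRHT.

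## 5 Examples

The table gives the worst-case oversampling factor $\rho\mathcal M(\rho)/d_e$ of the SRHT relative to a Gaussian embedding. In the first three rows, $k\ge4$ is the number of singular values that are at least $\nu$, and constants may depend on $a$. The calculations are in Appendix C.

| Spectrum | Order of the oversampling factor |
|---|---|
| $\sigma_i=a^i$ with $0<a<1$, or $\sigma_i=i^{-a}$ with $a>1/2$ | $\log d_e$ |
| $\sigma_i=i^{-1/2}$ | $\log d\,/\log(1+d/k)$ |
| Low rank plus weak noise: $p_{k+1}\le d_e^{-a}$ with $a>0$ | $1+k\log k/d_e$ |
| $p_2=\dots=p_d=1/\log d$ | $\sqrt\rho\log d\,/\log(1+\sqrt\rho\log d)$ |

In the last row, the factor has order $\log d_e/\log\log d_e$ for constant $\rho$ and is bounded for $\rho\le1/\log^2d$. The optimal sketch size is therefore not proportional to $1/\rho$ in general.

**Remark 2.** The proof in [1] uses only the covariance and the largest norm of the transformed rows. These data cannot yield Theorem 2. Consider independent vectors equal to $\pm\sqrt{d_e}\,e_i$ with probability $p_i/d_e$, which amounts to ridge leverage score sampling of $A_\star$. They have covariance $\bar D^2$ and squared norm $d_e$, yet order $d_e\log k$ draws are needed to hit each of the first $k$ coordinates. In the second row of the table with $k\approx\sqrt d$, the oblivious SRHT therefore beats this sampling scheme by a factor of order $\log d_e$ at small constant $\rho$.

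## A Proof of main results

### A.1 Proof of Theorem 1

For $A_\star$, the signs only conjugate $X$ by a diagonal orthogonal matrix, so we set them to one. For a power of two $N\le n$, define the loads
$$B_r:=|\{j\in T:\ j\equiv r \bmod N\}|,\qquad 0\le r<N .$$
Their mean is $\mu:=m/N$. The first $N$ entries of row $j$ of $W$ depend only on $j\bmod N$, and the $N$ possible patterns are orthogonal.

**Lemma 2.** *There are a power of two $N\le\min\{2d,n\}$ and a number $z\le d_e$, depending only on the profile and $\rho$, such that $\min\{N,z\}\ge d_\rho/12$ and $\Delta:=m\sqrt\rho/z$ has the following properties.*

*(a) If $\max_rB_r>\mu+\Delta$, then $\|X\|>\sqrt\rho$.*

*(b) We have $\Delta\log(1+\Delta/\mu)\le32\,m\rho/d_\rho$.*

*Proof.* Let $k$ attain the maximum in (2). Let $k'$ be the number of $i\le k$ with $p_i\ge\sqrt\rho$, and set $F_0:=0$.

*Case 1: $F_{k'}\ge F_k/2$.* Since $p_k\le p_{k'}$ and $\log(1+x)\ge x\log2$ on $[0,1]$, Lemma 1 gives
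$$d_\rho\le\frac{2\sqrt\rho\,F_{k'}}{\log(1+\sqrt\rho/p_{k'})}\le3p_{k'}F_{k'}\le6\Phi .$$
Round an index attaining $\Phi$ down to a power of two $N$. Then $Np_N^2\ge d_\rho/12$. Put $z:=Np_N$, so that $d_\rho/12\le z\le\min\{N,d_e\}$.

The leading $N\times N$ block of $U^\top S^\top SU-I$ has eigenvalues $B_r/\mu-1$. Hence $\|X\|\ge p_N\max_r|B_r-\mu|/\mu$. This proves (a), because $p_N\Delta/\mu=\sqrt\rho$. Part (b) follows from $\Delta^2/\mu=m\rho/(Np_N^2)$.

*Case 2: $F_{k'}<F_k/2$.* Round $k$ up to a power of two $N$, and put $z:=F_k/4$. The size conditions hold because $k\ge F_k\ge d_\rho\log2$.

Restrict $X$ to the coordinates $k'<i\le k$. There, $\bar D^2$ has norm less than $\sqrt\rho$. Each sampled row in class $r$ contributes the same positive semidefinite rank-one matrix, of norm $(F_k-F_{k'})/m>2z/m$. The other rows also contribute positive semidefinite matrices. Thus $\|X\|\ge2zB_r/m-\sqrt\rho$, which proves (a).

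Since $F_k\ge kp_k$, we have $\Delta/\mu\le8\sqrt\rho/p_k$. By concavity,
$$\Delta\log(1+\Delta/\mu)\le\frac{32m\sqrt\rho}{F_k}\log(1+\sqrt\rho/p_k)=\frac{32m\rho}{d_\rho}.\qquad\square$$

We also need a binomial estimate, proved in Appendix C.

**Lemma 3.** *Let $B\sim\mathrm{Bin}(K,\pi)$ have mean $\mu$, with $0<\pi\le1/2$. If $\Delta\ge1/8$ and $\mu+\Delta+1<K$, then*
$$\mathbb P(B>\mu+\Delta)\ge\tfrac14\exp\big(-500\,\Delta\log(1+\Delta/\mu)\big).$$

We now prove Theorem 1 with $c=1/64000$. By enlarging $C$, we may assume that $d_e$ exceeds any fixed constant.

**The range $m\rho\le d_e/8$.** Let $Z_a:=\sum_{j\in T}W_{ja}$. The first column of $X$ gives
$$\|X\|^2\ge m^{-2}\sum_{i\ge2}p_iZ_{i-1}^2 .$$
The law of $T$ is invariant under invertible linear maps over $\mathbb F_2$. Hence $(Z_a,Z_{a'})$ has the same law for all distinct nonzero $a,a'$. By Parseval's identity, $\sum_{a\ne0}Z_a^2=m(n-m)$ is constant. It follows that
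$$\mathbb EZ_a^2=\frac{m(n-m)}{n-1}\ge\frac m2,\qquad\operatorname{Cov}(Z_a^2,Z_{a'}^2)\le0 .$$
Also, $\mathbb EZ_a^4\le3m^2$ by (F2). So $\sum_{i\ge2}p_iZ_{i-1}^2$ has mean at least $m(d_e-1)/2$ and variance at most $3m^2(d_e-1)$. By Chebyshev's inequality, $\|X\|^2>(d_e-1)/(4m)\ge\rho$ with probability at least $1-48/(d_e-1)$.

**The range $m\rho>d_e/8$.** The assumption on $m$ now implies $m\rho\le2c\,d_\rho\log d_e$, and hence $d_\rho\ge d_e/\log d_e$. The parameters of Lemma 2 satisfy
$$N\ge\frac{d_e}{12\log d_e},\qquad\Delta\ge\frac18,\qquad\Delta\log(1+\Delta/\mu)\le10^{-3}\log d_e .$$
Put $K:=n/N$, so that $K\ge\max\{4\mu,\frac12\log d_e\}$. If $\Delta\le\mu$, then $\mu+\Delta\le K/2$. If $\Delta>\mu$, then $\mu+\Delta\le2\Delta\le3\cdot10^{-3}\log d_e\le K/2$. In both cases $\mu+\Delta+1<K$.

Suppose for a moment that each row is kept independently with probability $m/n$. The loads are then independent $\mathrm{Bin}(K,m/n)$ variables, and Lemma 3 gives
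$$\mathbb P\big(\max_rB_r\le\mu+\Delta\big)\le\exp\big(-N/(4\sqrt{d_e})\big).$$
The conditional probability of this event given $|T|$ is nonincreasing in $|T|$. By (F3), its probability given $|T|=m$ is at most twice as large. It is therefore at most $2\exp(-\sqrt{d_e}/(48\log d_e))\le C/d_e$. Lemma 2(a) completes the proof. $\square$

### A.2 Proof of Theorem 2

We may assume $m<n$, since $X=0$ otherwise. Let $L:=\log(d_e/\delta)\ge1$ and $\tau:=2^{-15}\sqrt\rho$. Since $L^2\le2d_e+2\log^2(1/\delta)$, a sufficiently large $C$ ensures
$$m\tau^2\ge2^{16}(d_e+d_\rho L+L^2).\tag{3}$$
Let $h_j^\top$ be row $j$ of $W$, and let $w_j:=\bar DU^\top\operatorname{diag}(\varepsilon)h_j$. Then
$$X=\frac1m\sum_{j\in T}w_jw_j^\top-\frac1n\sum_jw_jw_j^\top,\qquad\frac1n\sum_jw_jw_j^\top=\bar D^2 .\tag{4}$$

**Step 1: blocks of geometrically increasing mass.** Set $g_s:=2^s\cdot16L$, and let $J\ge0$ be minimal with $g_J\ge d_e$. Then $g_J\le\max\{2d_e,16L\}$ and $J+1\le d_e$. Partition the coordinates into
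$$I_0:=\{i:F_i\le g_0\},\qquad I_s:=\{i:g_{s-1}<F_i\le g_s\}\quad(1\le s\le J).$$
These sets are nonempty because $p_i\le1$. Let $E_s$ be the coordinate projector onto $I_s$, and let $\bar p_s:=\max_{i\in I_s}p_i$. We claim that
$$\frac{m\tau}{16g_s}\log(1+\tau/\bar p_s)\ge L\qquad(0\le s\le J).\tag{5}$$
For $s=0$, the left side is at least $m\tau^2/(512L)\ge L$. For $s\ge1$, we have $\bar p_s=p_k$ for some $k$ with $F_k>g_s/2$. By concavity and (2),
$$\log(1+\tau/p_k)\ge\frac{\tau}{\sqrt\rho}\log(1+\sqrt\rho/p_k)\ge\frac{\tau F_k}{d_\rho}.$$
The left side of (5) is then at least $m\tau^2/(32d_\rho)\ge L$.

**Step 2: truncation.** Call row $j$ *bad* if $\|E_sw_j\|^2>4g_s$ for some $s$. As a function of $\varepsilon$, the norm $\|E_sw_j\|$ is convex and $1$-Lipschitz, and its mean square is at most $g_s$. By (F1), a given row is bad with probability at most $\sum_se^{-g_s/8}\le2e^{-2L}$. The inequalities of Minkowski and Khintchine give $\mathbb E\|w_j\|^8\le105\,d_e^4$.

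Let $X_{\rm bad}$ be the contribution of the bad rows to the two sums defining $X$ in (4). Applying (F2) entrywise and then the Cauchy–Schwarz inequality,
$$\mathbb E\|X_{\rm bad}\|_F^2\le\frac1m\max_j\mathbb E\big[\|w_j\|^4\mathbf 1\{j\text{ bad}\}\big]\le\frac{15d_e^2e^{-L}}m=\frac{15d_e\delta}m .$$
By Markov's inequality and (3), $\|X_{\rm bad}\|\le\sqrt\rho/2$ with probability at least $1-\delta/2$.

From now on, we condition on $\varepsilon$ and replace every bad $w_j$ by zero. Thus
$$\|E_sw_j\|^2\le4g_s\ \text{ for all }j,s,\qquad\Gamma:=\frac1n\sum_jw_jw_j^\top\preceq\bar D^2 .$$

**Step 3: independent sampling.** Let $\xi_j$ be as in Proposition 1, and set $\widetilde X:=m^{-1}\sum_j\xi_jw_jw_j^\top$. Define
$$P_s:=\tfrac12E_s+\sum_{t<s}E_t,\qquad Y:=\sum_sP_s\widetilde XE_s .$$
Then $\widetilde X=Y+Y^\top$. Since the $E_s$ are mutually orthogonal,
$$YY^\top=\frac1{m^2}\sum_s\sum_{i,j}\xi_i\xi_j\langle E_sw_i,E_sw_j\rangle\,P_sw_iw_j^\top P_s .\tag{6}$$

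Consider first the terms with $i=j$. The identity $\xi_j^2=(1-2\pi)\xi_j+\pi(1-\pi)$ gives $\|m^{-1}\sum_j\xi_j^2w_jw_j^\top\|\le1+\|\widetilde X\|$. So these terms have total norm at most
$$\sum_s\frac{4g_s}{m}\,(1+\|\widetilde X\|)\le\frac{8g_J}m(1+\|\widetilde X\|)\le\frac{\tau^2}2(1+\|\widetilde X\|).$$

For the terms with $i\ne j$, introduce the weights
$$\Omega_s:=\sum_{t\le s}\big(2^{-(s-t)/2}+2^{-(J-s)}\big)E_t,\qquad\text{which satisfy}\qquad\sum_s\Omega_s\preceq6I .$$
Fix $s$, invert $\Omega_s$ on its range, and put
$$x_j:=\frac{\Omega_s^{-1/2}P_sw_j}{4\sqrt{g_s}},\qquad y_j:=\frac{E_sw_j}{4\sqrt{g_s}},\qquad\lambda_s:=\frac{m\tau}{16g_s}.$$
Clearly $\|y_j\|\le1$. The first summand in the weights gives $\|x_j\|^2\le\frac14\sum_{t\le s}2^{-(s-t)/2}\le1$. The second summand and the bound $\Gamma\preceq\bar D^2$ allow us to take
$$\alpha=\frac{m\,2^{J-s}}{16g_s}=\frac{mg_J}{16g_s^2},\qquad\beta=\frac{m\bar p_s}{16g_s}.$$

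We check the hypotheses of Proposition 1 with $q=L$. First, $\lambda_s^2\ge\alpha$ because $m\tau^2\ge16g_J$. Second, $\lambda_s\log(1+\lambda_s/\beta)\ge L$ is exactly (5). Third, (3) gives $m/\lambda_s^2\le256g_J^2/(m\tau^2)\le d_e\le e^L$.

Let $Q_s$ be the corresponding matrix, and let $V:=\max_s\|Q_s\|/\lambda_s^2$. Since $J+1\le e^L$, we have $\|V\|_{L^{2L}}\le10^4\sqrt e$. The terms of (6) with $i\ne j$ sum to
$$\sum_s\frac{\tau^2}{\lambda_s^2}\,\Omega_s^{1/2}Q_s\Omega_s^{1/2}\preceq\tau^2V\sum_s\Omega_s\preceq6\tau^2V\,I .$$
Consequently,
$$\|\widetilde X\|^2\le4\|YY^\top\|\le2\tau^2(1+\|\widetilde X\|)+24\tau^2V .$$
Using $2\tau^2\|\widetilde X\|\le\frac12\|\widetilde X\|^2+2\tau^2$, we obtain $\|\widetilde X\|^2\le\tau^2(8+48V)$. Hence $\|\widetilde X\|_{L^{2L}}\le900\tau$.

**Step 4: sampling exactly $m$ rows.** For a uniform set $T_k$ of size $k$, let $X_k:=k^{-1}\sum_{j\in T_k}w_jw_j^\top-\Gamma$. For $k\le m$, drawing $T_k$ inside $T_m$ gives $X_m=\mathbb E[X_k\mid T_m]$. By Jensen's inequality, $\|X_m\|_{L^{2L}}\le\|X_k\|_{L^{2L}}$.

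Let $K$ be the number of rows kept in Step 3. By (F3) and Chebyshev's inequality, the event $m-2\sqrt m\le K\le m$ has probability at least $1/4$. On this event, $K\ge m/2$ and
$$\widetilde X=\frac KmX_K+\Big(\frac Km-1\Big)\Gamma,\qquad\text{so}\qquad\|X_K\|\le2\big(\|\widetilde X\|+2/\sqrt m\big).$$
Given $K$, the kept set is uniform. Since $2/\sqrt m\le\tau$, it follows that
$$\|X_m\|_{L^{2L}}\le4^{1/(2L)}\cdot2\cdot901\,\tau\le4000\,\tau .$$
By Markov's inequality, $\|X_m\|\le4000e\tau\le\sqrt\rho/2$ except with probability $e^{-2L}\le\delta/2$. As $X=X_m+X_{\rm bad}$, the theorem follows. $\square$

### A.3 Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, put $\Lambda:=\log(1/\delta)$, which we may assume is large. We show that $\rho m^\star$ dominates each of three terms, up to a constant. For fixed $m$ and $N$, the load $B_0$ converges in law to $\mathrm{Bin}(m,1/N)$ as $n\to\infty$.

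*The term $\Lambda^2$.* Let $N$ be the largest power of two not exceeding $\Lambda/2$. Let the first column of $U$ equal $N^{-1/2}$ on the first $N$ coordinates and zero elsewhere. With probability $2^{-N}\ge\sqrt\delta$, the first $N$ signs are positive, and then $X_{11}=B_0/\mu-1$.

Choose $\mu=\lceil10^{-4}\Lambda/\rho\rceil$, $m=N\mu$ and $\Delta=\mu\sqrt\rho$. By Lemma 3, the limit of $\mathbb P(B_0>\mu+\Delta)$ is at least $\frac14e^{-\Lambda/10}>\sqrt\delta$. The failure probability thus exceeds $\delta$ for large $n$, and $m^\star>m\gtrsim\Lambda^2/\rho$.

*The term $d_e+d_\rho\log d_e$.* If $d_e$ exceeds a large constant, apply Theorem 1. Otherwise this term is bounded, and the previous one dominates it.

*The term $d_\rho\Lambda$.* Let $m:=\lfloor d_\rho\Lambda/(32000\rho)\rfloor$. We may assume $d_\rho\ge\Lambda$ and $m\rho>d_e/8$, since otherwise an earlier term dominates. Take $A=A_\star$ and the parameters of Lemma 2. Then $\Delta\ge1/8$. Also $\mu+\Delta+1<m$, because $N,z\ge\Lambda/12$. By Lemmas 2 and 3, the limit of $\mathbb P(B_0>\mu+\Delta)$ is at least $\frac14e^{-\Lambda/2}>\delta$, and this event forces $\|X\|>\sqrt\rho$. Hence $m^\star>m$. $\square$

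### A.4 Proof of Theorem 4

Draw the sketches of sizes $1,2,4,\dots,n$ in advance. Write $e:=H^{1/2}(x-x^*)$ and $M_S:=I-(1-\rho)C_S^{-1}$. The update (1) maps $e$ to $M_Se$, and $r_S(x)=\frac12\|C_S^{-1/2}e\|^2$. The matrices $M_S$ and $C_S$ commute, and comparing their eigenvalues shows that
$$\|M_S\|\le\sqrt\rho\iff\|C_S-I\|\le\sqrt\rho .$$

(i) A sketch with this property is never rejected. By Theorem 2 with $\delta=1/d_e$, the first size above $2C\mathcal M(\rho)$ has the property with probability at least $1-1/d_e$. If that size exceeds $n$, use the size $n$, for which $C_S=I$.

(ii) There are finitely many possible matrices $M_S$, and all are invertible. They have countably many finite products. Hence, for almost every $x_1$, every reachable error has a nonzero component in every eigenspace of every $M_S$. If $\|M_S\|>\sqrt\rho$, then $r_S$ cannot contract by $\rho$ forever, so the sketch is eventually rejected.

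By Lemma 1, $\mathcal M(4\rho)\ge\mathcal M(\rho)/4$. Apply Theorem 1 with $4\rho$ to every size $m\le c\,\mathcal M(\rho)/4$ used by the method, and take a union bound. With the stated probability, all these sketches satisfy $\|X\|>2\sqrt\rho$. Since $\|D\|^2\ge1/2$, all of them are eventually rejected. $\square$

## B Proof of the concentration inequality

We prove Proposition 1. Let
$$K_{ij}:=\langle y_i,y_j\rangle x_ix_j^\top,\qquad v:=\sqrt{\pi(1-\pi)},\qquad\theta:=1-2\pi .$$
Let $G$ be the Gram matrix of the $y_j$ with its diagonal set to zero. It is the difference of two positive semidefinite matrices of norm at most $\beta/\pi$. Therefore
$$v^2\|G\|\le\beta,\qquad\text{and also}\qquad v^2\sum_iG_{ij}^2\le\beta\|y_j\|^2\le\beta .\tag{7}$$

### B.1 Decomposition by degree

The functions $\chi_I:=\prod_{j\in I}(\xi_j/v)$ form an orthonormal basis of the functions of $\xi$. A vector-valued function $\varphi=\sum_I\varphi_I\chi_I$ has *degree $r$* if only sets with $|I|=r$ occur. Let $\Pi_r$ be the orthogonal projector onto these functions. Norms and inner products of functions are those of $L^2$.

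Define $a_j\chi_I:=\mathbf 1\{j\in I\}\chi_{I\setminus\{j\}}$ and $\mathsf n_j:=a_j^*a_j$. Operators with different indices commute, and $(a_j^*)^2=0$. Since $\xi_j^2=\theta\xi_j+v^2$, multiplication by $\xi_j$ is the operator $va_j^*+va_j+\theta\mathsf n_j$. For $\varphi$ and $\psi_j$ of degree $r$,
$$\sum_j\|a_j\varphi\|^2=r\|\varphi\|^2,\qquad\Big\|\sum_ja_j^*\psi_j\Big\|^2\le(r+1)\sum_j\|\psi_j\|^2 .\tag{8}$$
The inequality follows by duality from the identity in degree $r+1$.

Let $\mathbf Q$ be multiplication by the symmetric random matrix $Q$. It is self-adjoint and changes the degree by at most two.

**Lemma 4.** *For every $r\ge0$,*
$$\|\Pi_r\mathbf Q\Pi_r\|\le r^2+2r\beta,\qquad\|\Pi_{r+1}\mathbf Q\Pi_r\|\le2r\sqrt{(r+1)\beta},$$
$$\|\Pi_{r+2}\mathbf Q\Pi_r\|\le\sqrt{(r+2)\beta(\alpha+r\beta)} .$$

*Proof. Unchanged degree.* The relevant part of $\mathbf Q$ is
$$\theta^2\sum_{i\ne j}K_{ij}\mathsf n_i\mathsf n_j+\mathbf T_1+\mathbf T_2,\qquad\mathbf T_1:=v^2\sum_{i\ne j}K_{ij}a_i^*a_j,\quad\mathbf T_2:=v^2\sum_{i\ne j}K_{ji}a_i^*a_j .$$
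The first sum acts on each $\varphi_I$ through at most $r^2$ matrices of norm at most one.

For $\varphi,\psi$ of degree $r$, write $\varphi_j:=a_j\varphi$ and $\psi_i:=a_i\psi$. Then
$$\langle\psi,\mathbf T_1\varphi\rangle=v^2\sum_{i,j}G_{ij}\langle x_i^\top\psi_i,\,x_j^\top\varphi_j\rangle,\qquad\langle\psi,\mathbf T_2\varphi\rangle=v^2\sum_{i,j}G_{ij}\langle\psi_i\otimes x_i,\,x_j\otimes\varphi_j\rangle .$$
In any Hilbert space, $|\sum_{i,j}G_{ij}\langle u_i,u_j'\rangle|\le\|G\|(\sum_i\|u_i\|^2)^{1/2}(\sum_j\|u_j'\|^2)^{1/2}$. By (7) and (8), both $\mathbf T_1$ and the exchange term $\mathbf T_2$ have norm at most $r\beta$ in degree $r$.

*Degree increased by one.* Here $\varphi$ is mapped to $v\theta\sum_ia_i^*\psi_i$, where now $\psi_i:=\sum_{j\ne i}(K_{ij}+K_{ji})\mathsf n_j\varphi$. For $|I|=r$,
$$\|(\psi_i)_I\|^2\le4r\sum_{j\in I}G_{ij}^2\,\|\varphi_I\|^2 .$$
By (7), $v^2\sum_i\|\psi_i\|^2\le4r^2\beta\|\varphi\|^2$. The claim follows from (8).

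*Degree increased by two.* Since $(a_j^*)^2=0$, this part factors as $\mathbf R_1\mathbf R_2$, where
$$\mathbf R_1:=v\sum_ix_iy_i^\top a_i^*,\qquad\mathbf R_2:=v\sum_jy_jx_j^\top a_j^* .$$
By (8), $\mathbf R_1$ has squared norm at most $(r+2)\beta$ in degree $r+1$. Commuting $a_i$ and $a_j^*$ for $i\ne j$ gives
$$\mathbf R_2^*\mathbf R_2=v^2\sum_jK_{jj}\,a_ja_j^*+\mathbf T_2 .$$
We have $0\preceq a_ja_j^*\preceq I$ and $0\preceq K_{jj}\preceq x_jx_j^\top$. So $\mathbf R_2$ has squared norm at most $\alpha+r\beta$ in degree $r$. $\square$

### B.2 Summation over paths

Increase $\beta$ until $\lambda u=q$, where $u:=\log(1+\lambda/\beta)$. Since $e^u-1\ge ue^{u/2}$,
$$\beta=\frac{\lambda}{e^u-1}\le\frac{\lambda^2}q\,e^{-u/2}.\tag{9}$$
Let $\ell:=\lceil q\rceil\le2q$. We have $\mathbb E\operatorname{tr}Q^{2\ell}=\|\mathbf Q^\ell\Pi_0\|_F^2$ and
$$\mathbf Q^\ell\Pi_0=\sum(\Pi_{r_\ell}\mathbf Q\Pi_{r_{\ell-1}})\cdots(\Pi_{r_1}\mathbf Q\Pi_0).$$
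The sum runs over at most $5^\ell$ paths with $r_0=0$, $r_1=2$ and steps of size at most two.

Fix a path, and let $h\le2\ell\le4q$ be its maximal degree. By (9), $h\beta\le4\lambda^2e^{-u/2}$. By Lemma 4, self-adjointness and $\alpha\le\lambda^2$, steps of size $0$, $1$ and $2$ have respective operator norms at most
$$h^2+8\lambda^2,\qquad4h\lambda\,e^{-u/4},\qquad\sqrt{20}\,\lambda^2e^{-u/4}.$$
We bound the first step in Frobenius norm. By (7) and (9),
$$\|\Pi_2\mathbf Q\Pi_0\|_F^2=v^4\sum_{i<j}\|K_{ij}+K_{ji}\|_F^2\le2v^4\sum_{i,j}G_{ij}^2\le2m\beta\le2m\lambda^2e^{-u/2}.$$

Thus every step contributes at most $8(\lambda+h)^2$, with an extra factor $\sqrt m/\lambda$ for the first step. Every step that changes the degree gains a further factor $e^{-u/4}$, and there are at least $h/2$ such steps.

Put $x:=h/\lambda$, so that $uh=qx\ge\ell x/2$. The Frobenius norm of the contribution of the path is at most
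$$\frac{\sqrt m}\lambda\big(8(\lambda+h)^2\big)^\ell e^{-uh/8}\le\frac{\sqrt m}\lambda\Big(8\lambda^2(1+x)^2e^{-x/16}\Big)^\ell\le\frac{\sqrt m}\lambda(1200\lambda^2)^\ell .$$
The last step uses $\sup_{x\ge0}(1+x)^2e^{-x/16}=1024e^{-31/16}<150$. Summing over paths and using $m/\lambda^2\le e^\ell$, we conclude that
$$\|Q\|_{L^{2q}}\le(\mathbb E\operatorname{tr}Q^{2\ell})^{1/(2\ell)}\le6000\sqrt e\,\lambda^2\le10^4\lambda^2.\qquad\square$$

## C Proofs of auxiliary results

### C.1 Proof of Lemma 1

We have $F_k\ge kp_k$. Also $p_i\le\sqrt{\Phi/i}$, so $F_k\le2\sqrt{\Phi k}$. This proves the first chain of inequalities.

Next, $d_\rho=\max_kp_kF_k\,\phi(\sqrt\rho/p_k)$, where $\phi(x):=x/\log(1+x)$. The function $\phi$ is increasing and satisfies $1\le\phi(x)\le1+x/2$. This gives the remaining claims. $\square$

### C.2 Proof of Lemma 3

Let $y:=\lfloor\mu+\Delta\rfloor+1<K$ and $t:=y-\mu$, so that $\Delta<t\le9\Delta$. Using $\log(1+x)\le x$,
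$$K\,\mathrm{kl}(y/K,\pi)=(\mu+t)\log\Big(1+\frac t\mu\Big)+(K-y)\log\Big(1-\frac t{K-\mu}\Big)\le t\log\Big(1+\frac t\mu\Big)+\frac{t^2}{K-\mu}.$$
We have $K-\mu\ge\max\{\mu,t\}$ and $t/(\mu+t)\le\log(1+t/\mu)$. The right side is therefore at most
$$3t\log(1+t/\mu)\le243\,\Delta\log(1+\Delta/\mu).$$
The claim follows from (F4) and the bound $\mathbb P(\mathcal N(0,1)\ge x)\ge\frac14e^{-x^2}$ for $x\ge0$. $\square$

### C.3 Calculations for Section 5

In the first three rows, $p_i\asymp\min\{1,\sigma_i^2/\nu^2\}$ and $p_k\ge1/2$. By Lemma 1, including the monotonicity in $\rho$,
$$k/4\le d_\rho\le\max_i\frac{F_i}{\log(1+1/p_i)} .$$

*First row.* Summing the tail gives $d_e\asymp k$, so $d_\rho\asymp d_e$.

*Second row.* Here $p_i\asymp\min\{1,k/i\}$ and $F_i\asymp k\log(1+i/k)$. Hence $d_\rho\asymp k$, $d_e\asymp k\log(1+d/k)$ and $\rho\mathcal M(\rho)\asymp k\log d$.

*Third row.* The display gives $d_\rho\le\max\{k/\log2,\ d_e/(a\log d_e)\}$. Together with $d_e\ge k/2$ and $k\log(d_e/k)\le d_e$, this yields $\rho\mathcal M(\rho)\asymp d_e+k\log k$.

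*Fourth row.* Here $d_e\asymp d/\log d$. In (2), the first index contributes $O(1)$, and the last index contributes the most among the others. Hence $d_\rho\asymp\sqrt\rho\,d_e/\log(1+\sqrt\rho\log d)$. $\square$
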